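# DIMENSION-FREE CERTIFICATION OF GAUSSIAN APPROXIMATIONS TO LOG-CONCAVE POSTERIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate Bayesian schemes for compressed sensing often replace the posterior by a Gaussian, and one would like to know the resulting error at run time. We show that, for every log-concave posterior and every nondegenerate Gaussian, the total variation error can be estimated to any prescribed accuracy from a number of evaluations of the unnormalized posterior that is **independent of the dimension**. Neither smoothness nor strong convexity is assumed. Distinguishing an error of at most $\varepsilon$ from one of at least $2\varepsilon$ takes $\Theta(1/\varepsilon)$ evaluations in the worst case over all dimensions. These results rest on tail inequalities for the ratio of a log-concave density to a Gaussian one. In the second part, the same inequalities yield a dimension-free reverse Pinsker inequality of optimal order for such pairs. They also show that a log-concave measure on a separable Banach space is either singular or absolutely continuous with respect to any given Gaussian measure.

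## 1. INTRODUCTION

Bayesian compressed sensing (CS) describes an undersampled signal by a posterior probability density function (pdf) [2]. Sparsity priors make this pdf intractable, so many algorithms return a Gaussian substitute [2, 3]. Its error bars are useful only if one can tell how far the substitute is from the posterior.

Carmi, Gurfil, Kanevsky and Ramabhadran [1] proposed that the algorithm itself should supply this information. Their ABCS scheme approximates the posterior under the nonsmooth prior $\exp(-\|\beta\|_1^2/2\sigma^2)$ by Kalman updates, and bounds the Kullback–Leibler (KL) discrepancy through the computed covariance. The bound is one-sided and specific to that scheme, and its constants grow with the signal length $n$ (see [1, Eq. (28)]).

Later guarantees for Gaussian approximations mostly concern smooth posteriors. They involve higher derivatives together with the dimension or an effective dimension [4–6]. Closest to the present work is that of Dehaene [7], who proposed measuring the error by the fluctuation of the log-density ratio at Gaussian samples. His justification covers the Laplace approximation of a log-concave pdf whose standardized third log-derivative is $o(n^{-3/2})$. The bounds in [8] require a moment of the importance weights, which can be dominated by a region that the samples never reach. For the same reason, convergence diagnostics for importance sampling can fail [9]. One may instead integrate the log-concave posterior, at a cost polynomial in $n$ [10]. Dimension-free tail bounds for the weights are known when the weight function is itself log-concave [11, 12]. That condition asks the posterior to be at least as curved as its approximation everywhere.

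Here we prove that log-concavity of the posterior is enough. The total variation error of any Gaussian approximation equals, up to universal factors, the mean of a bounded statistic of two Gaussian draws. The plug-in importance sampling estimate of this error is consistent uniformly over all dimensions and all log-concave posteriors, and its worst-case rate is optimal among estimates based on such draws. We then compare log-concave and Gaussian laws in general. Meckes and Meckes [13] bounded their relative entropy in terms of total variation with a dimension-dependent factor. We remove the dimension and determine the optimal order of the bound.

## 2. A DIMENSION-FREE ERROR CERTIFICATE

We first bound the posterior mass that Gaussian samples can miss, and then turn these bounds into error estimates. All proofs are in the Appendix.

### 2.1. Log-Concave Posteriors

Consider observations $y_i=H\beta+n_i$ with independent noise $n_i\sim\mathcal N(0,R)$. Under the semi-Gaussian prior of [1], the posterior is proportional to

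$$\tilde p(\beta)=\exp\Big(-\frac12\sum_{i=1}^k\|y_i-H\beta\|_R^2-\frac{\|\beta\|_1^2}{2\sigma^2}\Big),\qquad \|v\|_R^2:=v^TR^{-1}v. \tag{1}$$

We use only the concavity of $\log\tilde p$. **Throughout, $p=\tilde p/Z$ is any log-concave pdf on $\mathbb R^n$ and $q=\mathcal N(\hat\beta,\hat P)$ is any nondegenerate Gaussian pdf.** The pdf $p$ may vanish outside a convex set. We can evaluate $\tilde p$, but the evidence $Z$ is unknown.

Write $w=\tilde p/q$ for the computable weight and $W=w/Z$ for the normalized one. Expectations $E$ refer to draws from $q$, and $p(A)$, $q(A)$ denote probabilities of events. Define

$$\tau=\tfrac12E|W-1|,\qquad h^2=\tfrac12E(\sqrt W-1)^2,\qquad \Lambda=\frac{1}{(1-\tau)^2}\log\frac{e}{1-\tau}. \tag{2}$$

Thus $\tau$ is the total variation distance and $h$ is the Hellinger distance. We have $h^2\le\tau<1$ and $\Lambda\ge1$. The letters $C,c$ denote positive universal constants that may change from line to line.

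### 2.2. Hidden Mass

For $a>0$, the portion of the posterior lying under $aq$ has mass

$$\alpha(a)=\int\min\{p,aq\}\,d\beta=E\min\{W,a\}. \tag{3}$$

Rejection sampling from $q$ needs $a/\alpha(a)$ draws on average to produce one point from this portion. Note that $\alpha(1)=1-\tau$.

For a general pdf, $\alpha$ can remain almost constant over an arbitrarily long range and then rise again. The main inequality excludes this behavior.

**Theorem 1 (Hidden Mass)** *Let $a>0$ and $\lambda\ge1$. Then*

$$\log\frac ba\ \ge\ 300\,\lambda^2\log\frac{12a}{\alpha(a)}\qquad\Longrightarrow\qquad 1-\alpha(b)\le e^{-\lambda\alpha(a)}. \tag{4}$$

The ratios $b/a$, $a/\alpha(a)$ and $\alpha(b)/\alpha(a)$ are all determined by truncating the unnormalized weight $w$ at two levels. Suppose that $\lambda\ge4$, that $b$ is as in (4), and that $\alpha(b)\le2\alpha(a)$. Then $1-e^{-4\alpha(a)}\le2\alpha(a)$, which forces $\alpha(a)\ge1/3$. Hence $1-\alpha(b)\le e^{-\lambda/3}$. In other words, if the truncated evidence does not more than double over this range, then little mass remains beyond it.

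The next result describes the upper tail of the weights in terms of the distances in (2).

**Theorem 2 (Weight Tails)** *For every $t\ge1$,*

$$p(\log W>t)\le C\,h^2\exp\big(-c\sqrt{t/\Lambda}\big). \tag{5}$$

### 2.3. Estimating the Discrepancy

Let $\beta,\beta'$ be independent draws from $q$, and set

$$D=E\min\big\{1,\ |\log w(\beta)-\log w(\beta')|\big\}. \tag{6}$$

The minimum is taken to be $1$ if either weight vanishes. The quantity $D$ does not involve $Z$.

**Theorem 3 (Two-Draw Formula)** *In every dimension,*

$$D/7\ \le\ \tau\ \le\ 1000\,D. \tag{7}$$

More draws recover the value of $\tau$ itself. For independent $\beta_1,\dots,\beta_N\sim q$, let

$$\hat Z=\frac1N\sum_{i=1}^Nw(\beta_i),\qquad \hat\tau=\frac1N\sum_{i=1}^N\Big(1-\frac{w(\beta_i)}{\hat Z}\Big)_+,\qquad \psi_N=\sqrt{\frac{\log\log N}{\log N}}, \tag{8}$$

with $\hat\tau=1$ if $\hat Z=0$.

**Theorem 4 (Dimension-Free Estimation)**

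*(a) For every $N\ge3$,*

$$E|\hat\tau-\tau|\le C\psi_N,\qquad E\Big[(1-\hat\tau)\min\big\{1,|\hat Z/Z-1|\big\}\Big]\le C\psi_N. \tag{9}$$

*(b) If $\tau\le\varepsilon\le1/2$ and $N\varepsilon\ge1$, then*

$$E|\hat\tau-\tau|+E|\hat Z/Z-1|\le C\varepsilon\exp\big(-c\sqrt{\log(N\varepsilon)}\big). \tag{10}$$

**Theorem 5 (Optimality)**

*(a) Fix $n\ge1$ and $N\ge3$. Any estimator of $\tau$ that sees only $q$ and the pairs $(\beta_i,\tilde p(\beta_i))$, $i\le N$, has mean absolute error at least $c\psi_N$ for some log-concave $\tilde p$.*

*(b) Let $0<\varepsilon<1/6$. With $N=\lceil C/\varepsilon\rceil$, comparing $\hat\tau$ with $3\varepsilon/2$ distinguishes $\tau\le\varepsilon$ from $\tau\ge2\varepsilon$ with probability at least $2/3$. Any randomized procedure that does so in every dimension with at most $N$ evaluations of $\tilde p$, even at adaptively chosen points, has $N\ge1/(9\varepsilon)$.*

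### 2.4. Discussion

The second bound in (9) is a convergence diagnostic for importance sampling. Uniformly over log-concave targets, it becomes unlikely that $\hat\tau$ stays away from $1$ while $\hat Z$ has a substantial relative error.

Theorem 3 also characterizes asymptotic normality. Consider any sequence of data-dependent pairs $(p,q)$ in arbitrary dimensions. Then $\tau\to0$ in probability if and only if $\log w(\beta)-\log w(\beta')\to0$ in probability. Convexity arguments for Bernstein–von Mises theorems in fixed dimension appear in [18].

Even slight negative curvature destroys these conclusions. Take $q=\mathcal N(0,1)$ and $\eta>0$. Let $-\log\tilde p$ equal $x^2/2$ for $x\le M$, continue it with second derivative $-\eta$ up to $M'$, and set $\tilde p=0$ beyond $M'$. Letting $M'\to\infty$ gives $\tau\to1$, although $D\le2q(x>M)$.

Our constants are conservative, and the worst-case rate in (9) is necessarily slow. Explicit finite-sample guarantees come from (7), as in the following procedure. Its last step follows from the Chernoff bound $\Pr(\hat D<D/2)\le e^{-ND/8}$.

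**Algorithm 1** Error certificate

1. Compute a Gaussian approximation $q$ by any method.
2. Draw $N$ independent pairs from $q$ and evaluate their weights.
3. Let $\hat D$ be the average over the pairs of the statistic in (6).
4. Report $\tau\le1000\max\{2\hat D,\ 8N^{-1}\log(1/\eta)\}$, which holds with probability at least $1-\eta$.

### 2.5. Simple Example

Suppose that ABCS starts from a diffuse prior and performs $d$ updates with sign rows $\hat H_1,\dots,\hat H_d\in\{\pm1\}^n$. Its output $q$ is obtained from (1) by replacing $\|\beta\|_1^2$ with $d^{-1}\sum_j(\hat H_j\beta)^2$. Assume that the resulting quadratic form is nondegenerate.

Let $A_j(\beta)$ be the total magnitude of the entries of $\beta$ whose signs agree with $\hat H_j$, and let $B_j(\beta)$ be the total magnitude of the others. Since $\|\beta\|_1^2-(\hat H_j\beta)^2=4A_jB_j$, we obtain

$$w\propto e^{-F},\qquad F(\beta)=\frac{2}{d\sigma^2}\sum_{j=1}^dA_j(\beta)B_j(\beta).$$

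By Theorem 3, the total variation error of ABCS is $E\min\{1,|F(\beta)-F(\beta')|\}$ up to universal factors, for every sensing matrix and every data set. The argument of [1] bounds the mean of $F$ for a single update. The order of the total variation error is set by the fluctuation of $F$.

## 3. COMPARING LOG-CONCAVE AND GAUSSIAN LAWS

### 3.1. Reverse Pinsker Inequality

For general distributions, a small total variation distance places no upper bound on relative entropy. For our pairs, any fixed overlap bounds it, whatever the dimension.

**Theorem 6 (Reverse Pinsker Inequality)** *For every log-concave pdf $p$ and nondegenerate Gaussian pdf $q$,*

$$2h^2\ \le\ \mathrm{KL}(p\,\|\,q)\ \le\ C\Lambda h^2\ \le\ \frac{C\tau}{(1-\tau)^2}\log\frac e{1-\tau}. \tag{11}$$

*For every $\tau\in(0,1)$, some such pair on $\mathbb R$ at distance $\tau$ has $\mathrm{KL}(p\,\|\,q)\ge c\Lambda\tau$.*

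The order of the arguments matters, since $\mathrm{KL}(q\,\|\,p)=\infty$ when $p$ is $q$ conditioned on a half-space.

It is cautioned in [1] that the computed covariance is not the exact posterior covariance. Theorem 6 bounds the difference. Let $p$ have mean $\bar\beta$ and covariance $P$, and let $\kappa_i$ be the eigenvalues of $\hat P^{-1}P$. Since Gaussians maximize entropy for a given covariance,

$$\|\bar\beta-\hat\beta\|_{\hat P}^2+\sum_{i=1}^n(\kappa_i-1-\log\kappa_i)\le2\,\mathrm{KL}(p\,\|\,q)\le C\Lambda h^2.$$

### 3.2. Infinite Dimensions

Feldman [19] and Hájek [20] proved that two Gaussian measures are either equivalent or mutually singular. Because (11) contains no dimension, one of the measures can be replaced by any measure that is log-concave in the sense of Borell [16].

**Theorem 7 (Dichotomy)** *Let $\pi$ be a log-concave probability measure and $\gamma$ a Gaussian probability measure on a separable Banach space. Either $\pi$ and $\gamma$ are mutually singular, or $\pi\ll\gamma$ and $\mathrm{KL}(\pi\,\|\,\gamma)<\infty$.*

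When $\pi$ is also Gaussian, applying the theorem in both directions recovers the classical dichotomy.

## 4. CONCLUSIONS

The run-time error assessment sought in [1] is available, in total variation, for every nondegenerate Gaussian approximation of a log-concave posterior. It needs only values of the unnormalized posterior, and their number does not depend on the dimension. The underlying tail bounds also give a reverse Pinsker inequality of optimal order and a dichotomy between log-concave and Gaussian measures.

# Appendix

## A. REDUCTION TO ONE DIMENSION

We localize to a segment, extrapolate along it, and use the log-concavity of tails. This strategy is familiar from the refinements of Borell's lemma [16] for norms [14] and polynomials [17]. Here $\log w$ is a quadratic minus an arbitrary convex function, and the Gaussian factor on the segment controls the quadratic term.

After an affine change of variables, $q$ is the standard Gaussian. Let $\phi$ and $\Phi$ be the standard normal pdf and distribution function on $\mathbb R$.

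We use the localization lemma of Lovász and Simonovits [14, 15]. It states that if two lower semicontinuous, integrable functions on $\mathbb R^n$ have positive integrals, then both have positive integrals along some segment, possibly a single point, against a weight $l^{n-1}$ with $l$ affine and nonnegative.

**Lemma 1** *Let $w$ be positive and continuous, with $wq$ log-concave. Let $G_1,G_2$ be lower semicontinuous functions on $(0,\infty)$ that are never both positive. Suppose that each $G_i(w)$ is $q$-integrable and $EG_i(w)>0$.*

*Then there are a compact interval $I$, a probability measure $\nu$ on $I$ with continuous density $\rho$ that is positive in the interior, and a positive continuous function on $I$, again denoted by $w$, such that $\int G_i(w)\,d\nu>0$ for $i=1,2$, and*

$$\rho e^{x^2/2},\qquad w\rho,\qquad we^{-x^2/2}\qquad\text{are log-concave.} \tag{12}$$

**Proof** Apply localization to $G_1(w)q$ and $G_2(w)q$. The segment is not a point, because $G_1$ and $G_2$ are never both positive. Write it as $\{\beta_0+xv:x\in I\}$ with $\|v\|_2=1$ and $\beta_0\perp v$. Restrict $w$ to the segment and take $\rho\propto e^{-x^2/2}l(x)^{n-1}$. Then (12) follows from the log-concavity of $wq$ and $l^{n-1}$. *QED.*

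In this setting put $\mu=w\nu$, and define $x(u)$ by $\nu(x(u),\infty)=u$ for $0<u<1$. We use three consequences of (12), along with their mirror images under $x\mapsto-x$.

First, the tail functions $\nu(x,\infty)$ and $\mu(x,\infty)$ are log-concave, because the densities are.

Second, $\log w-x^2/2$ is concave. So for $\Delta>0$ and $s\ge0$, whenever the three points lie in $I$,

$$\log w(x+s)\le\log w(x)+\frac s\Delta\log\frac{w(x)}{w(x-\Delta)}+\frac{s(s+\Delta)}2. \tag{13}$$

Third, we have the standard isoperimetric comparison

$$\rho(x(u))\ge\phi(\Phi^{-1}(u)). \tag{14}$$

To see this, choose $m$ so that $\mathcal N(m,1)$ also has mass $u$ to the right of $x(u)$. The log-concave ratio $\rho(x)/\phi(x-m)$ has Gaussian average $1$ on each side of $x(u)$. It is therefore at least $1$ somewhere on each side, and hence at $x(u)$.

Integrating $|x'(u)|=1/\rho(x(u))$ and using (14) gives, for $u<1/2$,

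$$x(u)-x(1-u)\le2\Phi^{-1}(1-u)\le\sqrt{8\log(1/u)}. \tag{15}$$

## B. PROOF OF THEOREM 1

**Proof** Convolving $p$ with $\mathcal N(0,j^{-1}I_n)$ gives positive continuous log-concave pdf's that converge to $p$ almost everywhere and in $L^1$. Their functions (3) converge pointwise. If $b$ satisfies the condition in (4) for $p$, then any $b'>b$ satisfies it for all large $j$. Letting $j\to\infty$ and then $b'\downarrow b$, we may assume that $W$ is positive and continuous.

Abbreviate $\alpha=\alpha(a)\le a$, and set

$$a_1=2\lambda a\le b,\qquad u=\frac{\alpha}{12a},\qquad L=\log\frac1u\ge\log12.$$

If $a\,q(W\ge a_1)\ge\alpha/2$, then $\alpha(b)\ge a_1q(W\ge a_1)\ge\lambda\alpha$, and (4) follows. So assume that

$$E\big[\min\{W,a\}\mathbf 1_{W<a_1}\big]>\alpha/2.$$

Since $1-\alpha(b)=E(W-b)_+\le p(W>b)$, it suffices to show that $p(W>b)\le e^{-\lambda\alpha}$. Suppose this fails. Then Lemma 1 applies to the weight $W$ with

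$$G_1(W)=\min\{W,a\}\mathbf 1_{W<a_1}-\frac\alpha4-\frac\alpha4W,\qquad G_2(W)=W\mathbf 1_{W>b}-e^{-\lambda\alpha}W.$$

On the resulting interval, consider the compact set

$$S=\{x\in[x(1-u),x(u)]:\ au\le W(x)\le a_1\}.$$

The two tails and the set $\{W<au\}$ contribute at most $3au=\alpha/4$ to $\int\min\{W,a\}\,d\nu$. Thus $\int G_1(W)\,d\nu>0$ gives

$$\mu(S)\ge\int_S\min\{W,a\}\,d\nu>\frac\alpha4\,\mu(I).$$

Choose $x_0\in S$ that divides the $\mu$-mass of $S$ in half, and put $\Delta=x_0-\min S>0$. By (15), $\Delta^2\le8L$.

Let $\kappa=8\lambda$. For $0\le s\le\kappa\Delta$ with $x_0+s\in I$, inequality (13) yields

$$\begin{aligned}\log\frac{W(x_0+s)}a&\le\log(2\lambda)+\kappa\big(\log(2\lambda)+L\big)+4\kappa(\kappa+1)L\\&\le9\lambda^2+296\lambda^2L\ \le\ 300\lambda^2L.\end{aligned}$$

Here we used $\log(2\lambda)\le\lambda$ and $4L\ge9$. Hence $W\le b$ at all these points.

The interval $[x_0-\Delta,x_0]$ has $\mu$-mass at least $\alpha\mu(I)/8$. By log-concavity of the tail function,

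$$\frac{\mu(x_0+\kappa\Delta,\infty)}{\mu(x_0,\infty)}\le\left(\frac{\mu(x_0,\infty)}{\mu(x_0-\Delta,\infty)}\right)^{\kappa}\le\Big(1-\frac\alpha8\Big)^{\kappa}\le e^{-\lambda\alpha}.$$

Therefore $\mu(W>b,\ x>x_0)\le e^{-\lambda\alpha}\mu(x_0,\infty)$. The mirror argument, with $\Delta=\max S-x_0$, gives the corresponding bound to the left of $x_0$. Adding the two bounds gives $\mu(W>b)\le e^{-\lambda\alpha}\mu(I)$. This contradicts $\int G_2(W)\,d\nu>0$. *QED.*

## C. PROOFS OF THEOREMS 2 AND 3

When the weight is nearly constant, we need a bound proportional to the probability of the exceptional set.

**Lemma 2** *Let $wq$ be a positive multiple of a log-concave pdf. If $q(|\log w|\ge0.1)<\delta\le0.01$, then for all $t\ge1$,*

$$E\big[w\mathbf 1_{\log w>t}\big]\le30\,\delta\,e^{-\sqrt{t/2}}. \tag{16}$$

**Proof** Use the approximation of Appendix B. By almost everywhere convergence, the strict hypothesis persists for large $j$. The conclusion passes to the limit by Fatou's lemma. We may thus assume that $w$ is positive and continuous.

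If (16) failed, Lemma 1 would apply with

$$G_1=\delta-\mathbf 1_{|\log w|\ge0.1},\qquad G_2=w\mathbf 1_{\log w>t}-30\delta e^{-\sqrt{t/2}}.$$

It therefore suffices to prove the lemma with $\nu$ in place of $q$, under (12).

Call $x$ *good* if $|\log w(x)|<0.1$. Every interval of length $\delta$ in $(0,1)$ contains some $u$ for which $x(u)$ is good. The hazard rate $r(x)=\rho(x)/\nu(x,\infty)$ is nondecreasing. The function $\phi(\Phi^{-1}(u))$ is concave, symmetric about $1/2$, and exceeds $0.1$ at $u=0.05$. Hence (14) gives

$$r(x(u))\ge2\quad(u\le0.05),\qquad \rho(x(u))\ge2\delta\quad(\delta\le u\le1-\delta). \tag{17}$$

*The central range.* Fix $u\in[\delta,1/2]$. Choose good points $x_1=x(u_1)$ and $x_2=x(u_2)$ with

$$u_1\in[u,u+\delta],\qquad u_2\in[u_1+2\delta,u_1+3\delta].$$

Put $s=x(u)-x_1$ and $\Delta=x_1-x_2$. Since $u_1\le2u$, we have $u_1/u\le1+2\delta/u_1\le u_2/u_1$. Integrating the hazard rate gives

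$$s\le\frac{\log(u_1/u)}{r(x_1)}\le\frac{\log(u_2/u_1)}{r(x_1)}\le\Delta\le\frac{\log(u_2/u_1)}{r(x_2)}. \tag{18}$$

Also $s\le1/2$ and $\Delta\le3/2$ by (17). So (13) gives $\log w(x(u))\le0.1+0.2+0.5<1$. By symmetry, $\log w<1$ throughout $[x(1-\delta),x(\delta)]$.

*The tails.* Make the same choices with $u=\delta$, and write $r=r(x_1)$. Now $u_1\le2\delta$, $u_2\le0.05$ and $2\le u_2/u_1\le4$. From (17) and (18),

$$r\ge2,\qquad \frac{\log2}r\le\Delta\le\log2,\qquad\text{so that}\qquad\frac{0.2}\Delta+\frac\Delta2\le\frac r2.$$

For any $s\ge0$ with $x_1+s\in I$, inequality (13) then yields

$$\log w(x_1+s)\le0.1+\frac{rs}2+\frac{s^2}2\le\frac{(rs+2)^2}8. \tag{19}$$

Thus $\log w(x_1+s)>t$ requires $s>s_0:=(\sqrt{8t}-2)/r$.

For $s\ge0$ let $K(s)=e^{s^2/2}\rho(x_1+s)/\rho(x_1)$, extended by zero beyond $I$. This function is log-concave, with $K(0)=1$ and $\int_0^\infty Ke^{-s^2/2}ds=1/r$. Birnbaum's inequality [21] states that

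$$\int_0^\infty e^{-\eta s-s^2/2}\,ds\ge\frac2{\eta+\sqrt{\eta^2+4}}\qquad(\eta\ge0).$$

For $\eta=3r/4$ the right side is at least $1/r$, because $r\ge2$.

By log-concavity, $K(s)-e^{-\eta s}$ is nonnegative up to some finite $s_*\ge0$ and negative afterwards. So for every nonnegative nondecreasing $g$ for which the integrals converge,

$$\int_0^\infty(K-e^{-\eta s})\,g\,e^{-s^2/2}ds\le g(s_*)\int_0^\infty(K-e^{-\eta s})e^{-s^2/2}ds\le0.$$

Take $g(s)=e^{rs/2+s^2/2}\mathbf 1_{s>s_0}$. Using (19) and $\rho(x_1)=ru_1$, we find

$$\mu(x_1+s_0,\infty)\le e^{0.1}ru_1\int_{s_0}^\infty e^{-rs/4}ds=4e^{0.6}u_1e^{-\sqrt{t/2}}\le15\,\delta\,e^{-\sqrt{t/2}}.$$

The left tail obeys the same bound, which proves (16). *QED.*

**Proof of Theorem 2** Put $\omega=1-\tau$ and $T=300\log(12/\omega)$. For $t\ge T$, apply Theorem 1 with $a=1$ and $\lambda=\sqrt{t/T}$. For $t<T$, use the trivial bound $1$. Together these give

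$$E(W-e^t)_+\le e\cdot\exp\big(-\omega\sqrt{t/T}\big)\qquad(t\ge0).$$

Since $p(W>e^t)\le2E(W-e^{t-1})_+$ and $T/\omega^2\le C\Lambda$, this proves (5) when $h^2\ge10^{-5}$.

Suppose next that $0<h^2<10^{-5}$. Markov's inequality gives

$$q(|\log W|\ge0.1)\le\frac{2h^2}{(1-e^{-0.05})^2}<900h^2<0.01.$$

Lemma 2 with $\delta=900h^2$ then gives (5), because $\Lambda\ge1$. The case $h=0$ is trivial. *QED.*

**Proof of Theorem 3** For $W\ge0$ we have $\min\{1,|\log W|\}\le|W-1|/(1-e^{-1})$. The triangle inequality therefore gives $D\le4\tau/(1-e^{-1})\le7\tau$.

The upper bound is trivial unless $D<10^{-3}$. In that case Fubini's theorem provides a point $\beta'$ at which the conditional expectation in (6) is at most $D$. Necessarily $w(\beta')>0$, and we rescale $\tilde p$ so that $w(\beta')=1$. Then

$$E\min\{1,|\log w|\}\le D,\qquad q(|\log w|\ge0.1)\le10D.$$

Lemma 2 with $t=1$ and $\delta\downarrow10D$ gives $E[w\mathbf 1_{w>e}]\le150D$. On $\{w\le e\}$ we have $|w-1|\le(e-1)\min\{1,|\log w|\}$. Hence $E|w-1|\le152D$. Finally, since $Z=Ew$,

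$$2\tau=E|w/Z-1|\le|1-Z|+E|w-1|\le2E|w-1|\le304D.$$

*QED.*

## D. PROOF OF THEOREM 4

**Proof** Write $W_i=W(\beta_i)$ and $\bar W=\hat Z/Z$, so that $E\bar W=1$.

*(a)* Both left sides in (9) are at most $1$, so we may assume that $N$ exceeds a universal constant. Define

$$\theta(z)=\int_0^1q(W>zv)\,dv\qquad(z\ge0).$$

This function is continuous and nonincreasing, and it tends to $0$. For $z>0$ it equals $\alpha(z)/z$, so $\theta(1)=1-\tau$. Since $\alpha$ is nondecreasing,

$$0\le\theta(y)-\theta(z)\le\theta(y)(1-y/z)\qquad(0\le y\le z,\ z>0). \tag{20}$$

Let $\hat\theta$ be the empirical version of $\theta$. Then $1-\hat\tau=\hat\theta(\bar W)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [22], the uniform error of an empirical distribution function exceeds $s$ with probability at most $2e^{-2Ns^2}$. Hence $E\sup|\hat\theta-\theta|\le2N^{-1/2}$. Moreover,

$$(1-\hat\tau)\min\{1,|\bar W-1|\}\le|\hat\tau-\tau|+\theta(1)|\bar W-1|.$$

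It therefore suffices to prove that

$$E|\theta(\bar W)-\theta(1)|+\theta(1)E|\bar W-1|\le C\psi_N. \tag{21}$$

This is immediate if $\theta(0)\le N^{-1/2}$. Otherwise choose $b>0$ with $\theta(b)=N^{-1/2}$. Put $z=\alpha(b)\in(0,1]$, so that $b/z=\sqrt N$.

The variable $Y=N^{-1}\sum_i\min\{W_i,b\}$ satisfies $Y\le\bar W$. It has mean $z$ and variance at most $bz/N$, so $E|Y/z-1|\le N^{-1/4}$. Consequently,

$$\theta(1)E|\bar W-1|=2\theta(1)E(1-\bar W)_+\le2\theta(z)(1-z)+2N^{-1/4}.$$

Also, by (20) and the monotonicity of $\theta$,

$$-\theta(1)(\bar W-1)_+\ \le\ \theta(\bar W)-\theta(1)\ \le\ (1-Y/z)_++\theta(z)(1-z).$$

So (21) follows once we show that $\theta(z)(1-z)\le C\psi_N$.

This is clear if $z=1$ or $\theta(z)\le1/\log N$. In the remaining case set

$$\lambda^2=\frac{\log N}{600\log(12\log N)}\ge1.$$

Then $300\lambda^2\log(12/\theta(z))\le\log(b/z)$. Theorem 1 with $a=z$ gives $1-z\le e^{-\lambda z\theta(z)}$. Hence

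$$\lambda z\theta(z)\le-\log(1-z)\le\frac z{1-z},$$

and so $\theta(z)(1-z)\le1/\lambda\le C\psi_N$.

*(b)* When $\bar W>0$, we have $\hat\tau=(2N)^{-1}\sum_i|W_i/\bar W-1|$. It follows that

$$\Big|\hat\tau-\frac1{2N}\sum_i|W_i-1|\Big|\le\frac12|\bar W-1|,$$

and this also holds when $\bar W=0$.

Let $g(W)$ be either $W-1$ or $|W-1|$, and put $b=e\sqrt{N\varepsilon}\ge e$. Then $g(W)=g(\min\{W,b\})+(W-b)_+$, and the first term has second moment at most $2b\tau$. Therefore

$$E\Big|\frac1N\sum_ig(W_i)-Eg(W)\Big|\le\sqrt{\frac{2b\varepsilon}N}+2p(W>b).$$

The first term on the right is $\sqrt{2e}\,\varepsilon(N\varepsilon)^{-1/4}$. Since $h^2\le\varepsilon$ and $\Lambda\le C$, Theorem 2 bounds the second by $C\varepsilon e^{-c\sqrt{\log b}}$. This proves (10). *QED.*

## E. PROOF OF THEOREM 5

**Proof** *(a)* It suffices to treat $n=1$, since we can multiply both pdf's by standard Gaussian factors. Let $\omega(M)$ be the value of $1-\tau$ for $\tilde p=\mathbf 1_{[-M,M]}$ and $q=\phi$. For $M\ge2$ we have $\phi(x)\ge1/(2M)$ on $|x|\le\sqrt{\log M}$. Hence

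$$\omega(M)=\int_{-M}^M\min\Big\{\frac1{2M},\phi(x)\Big\}dx\ge\frac{\sqrt{\log M}}M. \tag{22}$$

By dominated convergence, $\omega$ is continuous and tends to $0$ as $M\to\infty$.

Take $M=2\sqrt{\log N}$, and choose $M'>M$ with $\omega(M')\le\omega(M)/2$. With probability at least $1-Ne^{-M^2/2}=1-1/N$, all draws lie in $[-M,M]$. On this event the two targets produce identical data. The mean error for one of them is therefore at least $(1-1/N)\omega(M)/4\ge c\psi_N$.

*(b)* For the upper bound, combine Markov's inequality with Theorem 4.

- If $\tau\le\varepsilon$, a wrong decision requires $|\hat\tau-\tau|\ge\varepsilon/2$, and (10) applies.
- If $2\varepsilon\le\tau\le1/2$, it requires $|\hat\tau-\tau|\ge\tau/4$, and (10) applies with $\tau$ in place of $\varepsilon$.
- If $\tau>1/2$, it requires $|\hat\tau-\tau|\ge1/4$, and (9) applies.

In each case the error probability is at most $1/3$ once $N\varepsilon$ exceeds a universal constant.

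For the lower bound, let $B$ be the centered ball of radius $R_n=\sqrt n+n^{1/4}$, so that $q(B)\to1$. Define $s>0$ by $\Phi(-s)=3\varepsilon$, and let $v$ be uniform on the unit sphere. Compare the log-concave functions

$$\tilde p_0=q\,\mathbf 1_B,\qquad \tilde p_v=q\,\mathbf 1_B\,\mathbf 1_{v^T\beta\le s}.$$

For large $n$, the first has $\tau\le\varepsilon$ and the second has $\tau\ge3\varepsilon$.

Run the procedure on $\tilde p_0$. Its query points are independent of $v$. With the same internal randomness, the run on $\tilde p_v$ is identical unless some query $\beta\in B$ has $v^T\beta>s$. This event has probability at most $N\Pr(R_nv_1>s)$, which tends to $3\varepsilon N$. Success probability $2/3$ in both cases therefore requires $3\varepsilon N\ge1/3$. *QED.*

## F. PROOFS OF THEOREMS 6 AND 7

**Proof of Theorem 6** The first inequality in (11) holds for all pairs of pdf's, and the last follows from $h^2\le\tau$. For the middle one, write

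$$\mathrm{KL}(p\,\|\,q)=E[W\log W-W+1].$$

On $\{W\le e\}$ the integrand is at most $C(\sqrt W-1)^2$, which contributes at most $Ch^2$. By Theorem 2, the contribution of $\{W>e\}$ is at most

$$E[W\log W\,\mathbf 1_{W>e}]=p(\log W>1)+\int_1^\infty p(\log W>t)\,dt\le C\Lambda h^2.$$

For optimality, let $q=\phi$ and let $p$ be uniform on $[-M,M]$. There is a universal $M_0\ge e$ such that, for $M\ge M_0$,

$$\mathrm{KL}(p\,\|\,q)=\frac{M^2}6+\log\frac{\sqrt{2\pi}}{2M}\ge\frac{M^2}7.$$

On the other hand, (22) gives $\Lambda\le M^2\log(eM)/\log M\le2M^2$. By continuity of $\omega(M)$, these examples cover every $\tau\ge1-\omega(M_0)$.

For smaller $\tau$ we have $\Lambda\le C$. Conditioning $q$ on a half-line of probability $1-\tau$ gives distance $\tau$ and relative entropy $-\log(1-\tau)\ge\tau$. *QED.*

**Proof of Theorem 7** Suppose that the measures are not mutually singular, so that their total variation distance is some $\tau<1$. Choose a sequence of continuous linear functionals generating the Borel $\sigma$-field. Let $\pi_n$ and $\gamma_n$ be the laws of the first $n$ of them. Their distance is at most $\tau$.

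By Borell's characterization [16], a log-concave probability measure on $\mathbb R^n$ has a log-concave density on the affine hull of its support. The hulls for $\pi_n$ and $\gamma_n$ must coincide, since otherwise these two laws would be mutually singular. If the common hull is a point, the laws are equal. Otherwise Theorem 6 applies on it. Since the last bound in (11) increases with $\tau$,

$$\sup_n\mathrm{KL}(\pi_n\,\|\,\gamma_n)\le\frac{C\tau}{(1-\tau)^2}\log\frac e{1-\tau}.$$

Relative entropy is the supremum of its restrictions to an increasing sequence of $\sigma$-fields generating the whole $\sigma$-field. Thus $\mathrm{KL}(\pi\,\|\,\gamma)<\infty$, and in particular $\pi\ll\gamma$. *QED.*

## G. REFERENCES

[1] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: Approximate Bayesian compressed sensing", IBM Research Report RC24816, 2009.

[2] S. Ji, Y. Xue, and L. Carin, "Bayesian compressive sensing", *IEEE Transactions on Signal Processing*, vol. 56, pp. 2346–2356, 2008.

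[3] M. W. Seeger, "Bayesian inference and optimal design for the sparse linear model", *Journal of Machine Learning Research*, vol. 9, pp. 759–813, 2008.

[4] A. Katsevich and P. Rigollet, "On the approximation accuracy of Gaussian variational inference", arXiv:2301.02168.

[5] A. Katsevich and V. Spokoiny, "A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems", arXiv:2509.07952.

[6] M. Kasprzak, R. Giordano, and T. Broderick, "How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences", arXiv:2209.14992.

[7] G. P. Dehaene, "A deterministic and computable Bernstein-von Mises theorem", arXiv:1904.02505.

[8] J. H. Huggins, M. Kasprzak, T. Campbell, and T. Broderick, "Validated variational inference via practical posterior error bounds", arXiv:1910.04102.

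[9] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling", *Annals of Applied Probability*, vol. 28, pp. 1099–1135, 2018.

[10] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization", *IEEE Symposium on Foundations of Computer Science*, 2006.

[11] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions", *Annals of Probability*, vol. 46, pp. 1441–1454, 2018.

[12] W.-K. Chen, "A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses", arXiv:2311.08351.

[13] E. S. Meckes and M. W. Meckes, "On the equivalence of modes of convergence for log-concave measures", *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 2116, 2014.

[14] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm", *Random Structures and Algorithms*, vol. 4, pp. 359–412, 1993.

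[15] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma", *Discrete and Computational Geometry*, vol. 13, pp. 541–559, 1995.

[16] C. Borell, "Convex measures on locally convex spaces", *Arkiv för Matematik*, vol. 12, pp. 239–252, 1974.

[17] F. Nazarov, M. Sodin, and A. Volberg, "The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions", *St. Petersburg Mathematical Journal*, vol. 14, pp. 351–366, 2003.

[18] V.-E. Brunel, "Bernstein-von Mises theorem for log-concave posteriors", arXiv:2602.10256.

[19] J. Feldman, "Equivalence and perpendicularity of Gaussian processes", *Pacific Journal of Mathematics*, vol. 8, pp. 699–708, 1958.

[20] J. Hájek, "On a property of normal distributions of any stochastic process", *Czechoslovak Mathematical Journal*, vol. 8, pp. 610–618, 1958.

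[21] Z. W. Birnbaum, "An inequality for Mill's ratio", *Annals of Mathematical Statistics*, vol. 13, pp. 245–246, 1942.

[22] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality", *Annals of Probability*, vol. 18, pp. 1269–1283, 1990.
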